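# A RANDOMIZED SHRINKING PROJECTION ALGORITHM FOR SPLIT FEASIBILITY PROBLEMS AND THE POWER OF RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized shrinking projection algorithm is proposed for split feasibility problems whose second set is the zero set of a Lipschitz convex function, accessible through values and subgradients. It is proved that the algorithm can need polynomially fewer evaluations than every deterministic algorithm. For each $\beta<1/2$, normed spaces of arbitrarily large dimension $d$ are constructed on whose unit balls a small fixed accuracy costs $O(d^{1/3})$ randomized evaluations, but at least $d^\beta$ deterministic ones. For separable spaces, a reflexive domain and a bounded first set, the gain at fixed relative accuracy is shown to be at most cubic, up to a constant factor in the accuracy. A cubic gain is attained.

**Keywords.** Split feasibility; Shrinking projection; Randomized algorithm; Oracle complexity; Banach space.

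## 1. Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $C\subset E_1$ and $Q\subset E_2$ be closed convex sets. The *split feasibility problem* (SFP) of Censor and Elfving [1] is to

$$\text{find}\quad x\in C\quad\text{with}\quad Ax\in Q.\tag{1.1}$$

In 2002, Byrne [2] solved it in Euclidean spaces by projections onto $C$ and $Q$. In 2004, Yang [3] treated sets given by convex inequalities, using only function values and subgradients. We adopt this description of $Q$. Thus $Q=q^{-1}(0)$, where $q\ge0$ is convex and $1$-Lipschitz, and the residual of $x\in C$ is $q(Ax)$.

In 2021, Chidume and Adamu [4] studied (1.1), together with a fixed point constraint, for a $p$-uniformly convex and uniformly smooth space $E_1$ and an arbitrary smooth space $E_2$. Their algorithm is a shrinking projection method in the sense of [5]. Each evaluation yields a half-space containing the solutions, and a fixed anchor is projected onto the intersection of these half-spaces. A deterministic method of this kind has residual $O(n^{-1/p})$ after $n$ evaluations (Remark 3.1). This raises the question whether, for given $C$ and $A$, deterministic cutting makes the best use of the evaluations.

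For convex minimization on the classical balls, the answer is known. Nemirovski and Yudin [6] developed the complexity theory, and Braun, Guzmán and Pokutta [7] showed that randomization does not improve its orders on cubes and $\ell_p$ balls. Srebro, Sridharan and Tewari [8] proved that mirror descent is nearly optimal for online problems in general geometries. Sridharan [9] extended this to ordinary minimization for large classes of spaces. Recently, Bullins *et al.* [10] used sequential fat-shattering to treat an $\ell_p$ ball with a different Lipschitz norm. However, we know of no earlier geometry in which randomization gives a polynomial gain for Lipschitz convex functions with an exact first-order oracle.

In this paper we show that such gains exist, and we determine how large they can be at fixed accuracy. Let $D(\varepsilon)$ and $R(\varepsilon)$ be the numbers of evaluations that the best deterministic and randomized algorithms need to reach residual $\varepsilon$ (Definition 2.2). All spaces are assumed separable. We prove the following.

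1. For each $\beta<1/2$ and each sufficiently small fixed $\varepsilon$, there are normed spaces $X$ of arbitrarily large dimension $d$ such that, for the unit ball of $X$ and the identity operator, $R(\varepsilon)=O(d^{1/3})$ and $D(\varepsilon)\ge d^\beta$ (Theorem 3.2). The same gap holds for minimizing a $1$-Lipschitz convex function on that ball.
2. If $E_1$ is reflexive, $C$ is bounded and $0<\varepsilon<\Delta=\operatorname{diam}A(C)$, then $D(\varepsilon)\le10^5(\Delta/\varepsilon)^2(R(\varepsilon/16)+1)^3$ (Theorem 3.3).
3. The exponent $3$ cannot be lowered. Moreover, for $p>4$, the inclusion $\ell_p\to c_0$ and a suitable fixed set $C$, the number $D(\varepsilon)$ has order $\varepsilon^{-p}$, while $R(\varepsilon)=O(\varepsilon^{-p/3-2})$ (Theorem 3.4).

Several ingredients come from earlier work. The algorithm combines shrinking projections with the averaging of Lan's accelerated level method [11] and with randomized smoothing [12]. Acceleration through the movement of points in nested convex sets also appears in [13]. The hard function in Theorem 3.3 is a martingale version of Nemirovski's construction for parallel algorithms [14]. The order $d^{1/3}$ is familiar as a number of parallel rounds [14, 15], whereas here it counts all evaluations. The norm in Theorem 3.2 is built from James's nonreflexive space of type $2$ [16].

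## 2. Preliminaries

All Banach spaces are real and separable. We write $B_E$ for the unit ball of $E$ and $|\cdot|$ for a Euclidean norm. The letter $c$ denotes positive constants, which depend only on the displayed subscripts.

**Definition 2.1.** For $p\ge2$, a space $E$ is *$p$-uniformly convex* if its modulus of convexity at $t$ is at least a fixed positive multiple of $t^p$. If $E$ is smooth, with normalized duality mapping $J$, put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
A mapping $T:E\to E$ is *quasi-$\phi$-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(v,Tx)\le\phi(v,x)$ for $v\in F(T)$, $x\in E$. It is *closed* if its graph is closed.

**Definition 2.2.** Fix $C$ and $A$. An *instance* consists of a convex $1$-Lipschitz function $q:E_2\to[0,\infty)$ with a zero in $A(C)$ and a weak\*-Borel selection $g(u)\in\partial q(u)$. A *call* at $u\in E_2$ returns $q(u)$ and $g(u)$.

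A deterministic algorithm knows $C$ and $A$, makes calls adaptively, and outputs a point $x\in C$. Its other computations are unrestricted. A randomized algorithm is a random choice of a deterministic one.

We let $D(\varepsilon)$ be the least number of calls with which a deterministic algorithm achieves $q(Ax)\le\varepsilon$ on every instance. We define $R(\varepsilon)$ in the same way for randomized algorithms, with success probability at least $2/3$ on every instance. Both numbers depend only on the set $A(C)$ and the norm of $E_2$.

**Definition 2.3.** For a bounded set $K$ in a normed space $E$ and independent random signs $\xi_i$, put
$$r_b(K)=\sup_{g_1,\dots,g_b\in B_{E^*}}\mathbb E\sup_{u\in K}\Big|\frac1b\sum_{i=1}^b\xi_i\langle u,g_i\rangle\Big|,\qquad r_b(E)=r_b(B_E).$$

The number $r_b(K)$ is unchanged on taking the closed convex hull. The number $r_b(E)$ does not increase on passing to a subspace or a quotient, and it is subadditive over finite $\ell_1$-sums. For Euclidean spaces it is at most $b^{-1/2}$.

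We shall use three known l-by-now classical results.

**Lemma 2.1.** [17] *If $E$ is $p$-uniformly convex, there is $\lambda>0$ such that*
$$\|x-y\|^p\le\lambda^p\Big(\|x\|^p+\|y\|^p-2\Big\|\frac{x+y}2\Big\|^p\Big),\qquad x,y\in E.$$
*In a Hilbert space, one can take $p=2$ and $\lambda=\sqrt2$.*

**Lemma 2.2.** [18] *In a smooth uniformly convex space, if $\{x_n\}$ is bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.3.** [19] *Let $S$ be a finite set of at least two points of a Euclidean space, let $0<\tau<1$, and let $d\ge c\tau^{-2}\log\#S$. There is a linear map $\Theta$ into $\mathbb R^d$ such that*
$$|\langle\Theta x,\Theta y\rangle-\langle x,y\rangle|\le\tau|x||y|,\qquad x,y\in S.$$

The next three lemmas follow from standard results.

**Lemma 2.4.** *For every $m$, there are a finite dimensional space $Y$, with $r_b(Y)\le cb^{-1/2}$ for all $b$, and elements $y_1,\dots,y_m\in B_Y$, $y_0^*,\dots,y_m^*\in B_{Y^*}$ such that $\langle y_i,y_j^*\rangle=\frac12\mathbf 1_{\{i\le j\}}$.*

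*Proof.* Let $Z$ be a nonreflexive space of type $2$ [16]. James's criterion for nonreflexivity [20] gives $y_j^*\in B_Z$ and $y_i\in B_{Z^*}$ with these pairings for $i,j\ge1$. Put $y_0^*=0$, and let $Y$ be the dual of the span of $y_1^*,\dots,y_m^*$. □

**Lemma 2.5.** *Let $\nu\le2|\cdot|$ be a norm on $\mathbb R^m$, and let $0<\theta<1$. There is a norm $\nu_\theta$ such that*
$$\nu(x)\le\nu_\theta(x)\le\nu(x)^{1-\theta}(2|x|)^\theta,\qquad r_b(\mathbb R^m,\nu_\theta)\le b^{-\theta/2}.$$

*Proof.* Extend $\nu$ to $\mathbb C^m$ by $\nu(x+iy)=\sup_t\nu(x\cos t+y\sin t)$. We still have $\nu\le2|\cdot|$. Let $\nu_\theta$ be the complex interpolation norm between $\nu$ and $2|\cdot|$. It satisfies the first two inequalities.

The map $(g_i)\mapsto\sum\xi_ig_i$ is contractive from $\ell_1$ to $L_1$ for the dual of the first norm, and from $\ell_2$ to $L_2$ for the dual of the second. By duality and interpolation [21, Chapters 4 and 5], it is contractive from $\ell_s$ to $L_s$ for the dual of $\nu_\theta$, where $1/s=1-\theta/2$. This bounds $r_b$. Finally, restrict $\nu_\theta$ to $\mathbb R^m$. □

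Let $\zeta$ be a symmetric random vector in $E_2$ with $\mathbb E\|\zeta\|\le1$. For an instance and $\eta>0$, define
$$\Phi(u)=\mathbb E\,q(u+\eta\zeta),\quad G(u)=\mathbb E\,g(u+\eta\zeta),\quad\omega_u(h)=\Phi(u+h)-\Phi(u)-\langle h,G(u)\rangle,\tag{2.1}$$
where the second integral is weak\*. Then $\Phi\ge q$ and $G(u)\in\partial\Phi(u)$. The function $\omega_u$ is nonnegative, convex and $2$-Lipschitz, and $\omega_u(0)=0$.

**Lemma 2.6.** *Suppose that $\zeta=L^{-1}\sum_{i=1}^m\zeta_ie_i$ with linearly independent $e_i$. Suppose that the $\zeta_i$ are independent, and either all are standard Gaussian or all have density $\cos^2(\pi t/2)$ on $[-1,1]$. Then, for $h=\sum h_ie_i$,*
$$\omega_u(h)\le\frac{\pi L}{\eta}\|h\|\Big(\sum h_i^2\Big)^{1/2}.$$

*Proof.* The common density $f$ is of class $C^1$, and $(f'/f)(\zeta_i)$ has mean zero and variance at most $\pi^2$. Hence the derivative of the joint density in a direction $a$ has $L_1$ norm at most $\pi|a|$. So the difference of the laws of $\eta\zeta+h$ and $\eta\zeta$ has variation norm at most $\pi L(\sum h_i^2)^{1/2}/\eta$. It remains to use $\omega_u(h)\le\langle h,G(u+h)-G(u)\rangle$ and $|\langle h,g(\cdot)\rangle|\le\|h\|$. □

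### 2.1. Trees and deterministic algorithms

Let $\mathcal T=\mathcal T(m,N)$ be the tree of words of length at most $N$ in $m$ letters. We write $v\preceq w$ if $v$ is a prefix of $w$. For a leaf $\sigma$, define $z_\sigma\in\mathbb R^{\mathcal T}$ by $z_\sigma(v)=\mathbf 1_{\{v\preceq\sigma\}}$. Number the leaves $1,2,\dots$ lexicographically. Those extending $v$ form an interval $(v^-,v^+]$, so that
$$z_\sigma(v)=\mathbf 1_{\{\sigma\le v^+\}}-\mathbf 1_{\{\sigma\le v^-\}}.\tag{2.2}$$

**Lemma 2.7.** *For a finite or countable disjoint union $I$ of such trees, the set of all $z_\sigma$ in $c_0(I)$ satisfies $r_b\le4b^{-1/2}$.*

*Proof.* By convexity, it suffices to consider coordinate functionals, at nodes $v_1,\dots,v_b$. Number the leaves tree by tree, so that (2.2) holds. After sorting the $v_i^+$, the sums $\sum_i\xi_i\mathbf 1_{\{\sigma\le v_i^+\}}$ are partial sums of a simple random walk. By Doob's inequality, their maximal modulus has mean at most $2\sqrt b$. The same applies to the $v_i^-$. □

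Consider the following game of $n$ rounds. In round $t$, an opponent names $y_t\in\mathbb R^{\mathcal T}$. We answer with $f_t\in\mathbb R^{\mathcal T}$ such that
$$\|f_t\|_1\le\Lambda,\qquad\langle y_i,f_t\rangle=0\quad(i\le t).$$
We win if, at the end, some leaf $\sigma$ satisfies $\langle z_\sigma,f_t\rangle=1$ for all $t$.

**Lemma 2.8.** *There is a winning strategy*

(a) *on $\mathcal T(6^n,n)$, with $n$ rounds and $\Lambda=3$;*

(b) *on $\mathcal T(6,kB^{k+1})$, with $B^k$ rounds and $\Lambda=3^k$, for all positive integers $B,k$.*

*Proof.* A *frame of size $\Lambda$ at a node $u$* is a family $(e_v)_{v\succeq u}$ with $\|e_v\|_1\le\Lambda$ and $\langle z_\sigma,e_v\rangle=z_\sigma(v)$ for all leaves $\sigma\succeq u$. The unit vectors form a frame of size $1$ at the root. A frame can be restricted to any descendant of its node.

We first describe how to *clean* a frame against vectors $y_1,\dots,y_s$ by descending $j$ levels, where $m^j>5^s$. Let $V$ be the set of nodes at least $j$ levels below $u$. Put $P(v)=(\langle y_i,e_v\rangle)_{i\le s}$, and let $Z$ be the absolutely convex hull of $P(V)$. Choose a maximal set $W\subset V$ whose images are more than $1/2$ apart in the gauge of $Z$.

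Comparing volumes in the span of $Z$ gives $\#W\le5^s$. Also $Z\subset\operatorname{absconv}P(W)+\frac12Z$, and hence $Z\subset2\operatorname{absconv}P(W)$. Since $m^j>5^s$, some node $u'$ exactly $j$ levels below $u$ is a prefix of no element of $W$. For $v\succeq u'$, write $P(v)=\sum_{w\in W}\chi_{vw}P(w)$ with $\sum_w|\chi_{vw}|\le2$, and put
$$e_v'=e_v-\sum_{w\in W}\chi_{vw}e_w.$$
We have $z_\sigma(w)=0$ for $w\in W$ and $\sigma\succeq u'$. Thus $(e_v')$ is a frame of size $3\Lambda$ at $u'$. It lies in the span of the old frame and annihilates $y_1,\dots,y_s$.

For (a), in each round restrict the unit vector frame to the current node. Clean it with $j=1$ against all vectors named so far, answer $e_{u'}'$, and move to $u'$.

For (b), we prove the following by induction on $k$. Starting from any frame of size $\Lambda$, one can play $B^k$ rounds while descending $kB^{k+1}$ levels. The answers lie in the span of the frame, have norm at most $3^k\Lambda$, and take the value $1$ on every leaf extending the final node.

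For $k=1$, proceed as in (a), using the given frame and $j=B$. For $k>1$, divide the rounds into $B$ equal periods. Before each period, restrict the original frame to the current node, and clean it with $j=B^k$ against the vectors of all earlier periods. Play the period by the induction hypothesis, using the cleaned frame. The answers also annihilate the earlier vectors, since they lie in the span of that frame. Their norms are at most $3^{k-1}\cdot3\Lambda$. The total descent is $B(B^k+(k-1)B^k)=kB^{k+1}$. □

**Lemma 2.9.** *Suppose that the game on $\mathcal T$ can be won with $n$ rounds and bound $\Lambda$. Let $a_v\in B_{E_2^*}$ and $x_\sigma\in C$ satisfy*
$$|\langle Ax_\sigma,a_v\rangle-\mu z_\sigma(v)|\le\delta$$
*for all nodes $v$ and leaves $\sigma$. Then $D(\varepsilon)\ge n$ for $0<\varepsilon<\mu/\Lambda-\delta$.*

*Proof.* Consider a deterministic algorithm with $n-1$ calls $u_1,\dots,u_{n-1}$, and let $u_n$ be the image of its output under $A$. Fix $\mu/\Lambda-\delta>s_1>\dots>s_n>\varepsilon$. When $u_t$ is produced, let the opponent name $(\langle u_t,a_v\rangle)_v$. From our answer $f_t$, form the $1$-Lipschitz affine function
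$$\ell_t(u)=s_t-\Lambda^{-1}\sum_vf_t(v)\langle u,a_v\rangle.$$
Answer the call according to $\max(0,\ell_1,\dots,\ell_t)$, returning the slope of the first active piece.

For $j>t$, we have $\ell_j(u_t)=s_j<s_t=\ell_t(u_t)$. Hence all answers agree with the single function $q=\max(0,\ell_1,\dots,\ell_n)$ under the same rule. The winning leaf satisfies $q(Ax_\sigma)=0$, whereas $q(u_n)\ge s_n>\varepsilon$. □

## 3. Main results

The algorithm is studied under these assumptions:

1. $E_1$ is smooth and $p$-uniformly convex, with $\lambda$ as in Lemma 2.1, and $A:E_1\to E_2$ is bounded and linear;
2. $C\subset\rho B_{E_1}$ is closed and convex, and $(q,g)$ is an instance;
3. $T:E_1\to E_1$ is closed and quasi-$\phi$-nonexpansive;
4. $\zeta_{t,i}$ are independent copies of a symmetric random vector $\zeta$ in $E_2$ with $\mathbb E\|\zeta\|\le1$;
5. $b$ is a positive integer, $\alpha_t=2/(t+1)$, and $0<\eta_t\to0$.

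We write $\Pi_S0$ for the point of least norm in $S$, which is also the generalized projection of the origin. For problem (1.1) alone, $T$ is the identity.

**Algorithm 3.1.**
$$\begin{cases}
C_0=C,\quad x_0=w_0=\Pi_C0,\\
y_t=(1-\alpha_t)x_{t-1}+\alpha_tw_{t-1},\quad u_{t,i}=Ay_t+\eta_t\zeta_{t,i}\quad(1\le i\le b),\\
\ell_t(u)=\frac1b\sum_{i=1}^b\big[q(u_{t,i})+\langle u-u_{t,i},g(u_{t,i})\rangle\big],\\
C_t=\{v\in C_{t-1}:\ \ell_t(Av)\le0,\ \ \phi(v,Tw_{t-1})\le\phi(v,w_{t-1})\},\\
w_t=\Pi_{C_t}0,\quad x_t=(1-\alpha_t)x_{t-1}+\alpha_tw_t,\qquad t\ge1.
\end{cases}$$

**Theorem 3.1.** *Suppose that $\Gamma=\{x\in C\cap F(T):q(Ax)=0\}$ is nonempty. Then $\{x_t\}$ converges strongly to $\Pi_\Gamma0$ almost surely.*

*Suppose also that $\eta_t=\eta$ for $t\le n$, and that the functions in (2.1) satisfy*
$$\omega_u(\alpha Ah)\le M\alpha^\kappa\|h\|^s+\alpha\eta\qquad(u\in E_2,\ h\in C-C,\ 0<\alpha\le1),\tag{3.1}$$
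*where $1\le\kappa\le2$ and $0<s\le p$. Then*
$$\mathbb E\,q(Ax_n)\le2\eta+4r_b(A(C))+4M(\lambda\rho)^s\,n^{1-\kappa-s/p}.\tag{3.2}$$

*Proof.* There are four steps.

**Step 1.** *The iterates are well defined and converge.*

Both inequalities defining $C_t$ are affine in $v$. They hold on $\Gamma$, because $\ell_t\le q$ and $T$ is quasi-$\phi$-nonexpansive. Thus $C_t$ is closed, convex and contains $\Gamma$. For $j\ge t$, the midpoint of $w_t$ and $w_j$ belongs to $C_t$. Lemma 2.1 gives
$$\|w_j-w_t\|^p\le\lambda^p(\|w_j\|^p-\|w_t\|^p).$$
Therefore $w_t$ converges to some $w\in C$, and the increments $h_t=w_t-w_{t-1}$ satisfy
$$\sum_t\|h_t\|^p\le(\lambda\rho)^p.\tag{3.3}$$
With $S_t=t(t+1)/2$, we have $x_t=S_t^{-1}\sum_{j=1}^tjw_j$. Hence $x_t\to w$ and $y_t\to w$.

**Step 2.** *The limit is $\Pi_\Gamma0$ almost surely.*

We have $\phi(w_t,Tw_{t-1})\le\phi(w_t,w_{t-1})\to0$. Lemma 2.2 and the closedness of $T$ give $Tw=w$. Since $\ell_t(Aw_t)\le0$ and $q$ is $1$-Lipschitz,
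$$q(Aw_t)\le\frac2b\sum_i\|Aw_t-u_{t,i}\|\le2\|A(w_t-y_t)\|+\frac{2\eta_t}b\sum_i\|\zeta_{t,i}\|.$$
The mean of the right side tends to zero, so $w\in\Gamma$ almost surely. Moreover, Lemma 2.1 gives $\|v-w\|^p\le\lambda^p(\|v\|^p-\|w\|^p)$ for $v\in\Gamma$, as in Step 1. Thus $w$ is the unique point of least norm in $\Gamma$.

**Step 3.** *The sampled cut approximates a cut for $\Phi$.*

For $t\le n$, put $H_t(u)=\Phi(Ay_t)+\langle u-Ay_t,G(Ay_t)\rangle$, and let $\bar g_t$ be the slope of $\ell_t$. Given the earlier steps, the mean of $\ell_t(Aw_{t-1})$ is
$$H_t(Aw_{t-1})-\eta\,\mathbb E_\zeta\langle\zeta,g(Ay_t+\eta\zeta)\rangle\ge H_t(Aw_{t-1})-\eta.$$
Also $\ell_t(Aw_{t-1})+\langle Ah_t,\bar g_t\rangle=\ell_t(Aw_t)\le0$. Consequently,
$$\mathbb E H_t(Aw_t)\le\eta+\mathbb E\langle Ah_t,G(Ay_t)-\bar g_t\rangle\le\eta+4r_b(A(C)).\tag{3.4}$$
For the last inequality, bound the pairing by $2\sup_{x\in C}|\langle Ax,G(Ay_t)-\bar g_t\rangle|$ and symmetrize the $b$ conditionally independent samples.

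**Step 4.** *Estimate (3.2) holds.*

Since $x_t-y_t=\alpha_th_t$ and $H_t\le\Phi$,
$$\Phi(Ax_t)\le(1-\alpha_t)\Phi(Ax_{t-1})+\alpha_tH_t(Aw_t)+\omega_{Ay_t}(\alpha_tAh_t).$$
Multiply by $S_t$ and sum, using $S_t(1-\alpha_t)=S_{t-1}$ and $S_t\alpha_t=t$. The sequence $S_t\alpha_t^\kappa$ increases, so (3.1) and (3.4) yield
$$\mathbb E\Phi(Ax_n)\le2\eta+4r_b(A(C))+M\alpha_n^\kappa\,\mathbb E\sum_{t\le n}\|h_t\|^s.$$
By (3.3) and Hölder's inequality, the last sum is at most $(\lambda\rho)^sn^{1-s/p}$. As $q\le\Phi$ and $\alpha_n^\kappa\le4n^{-\kappa}$, this proves (3.2). □

**Remark 3.1.** For $\zeta=0$ and $b=1$, the algorithm is deterministic. Then $\bar g_t=G(Ay_t)$, so the term $4r_b$ disappears. Condition (3.1) holds for every $\eta$ with $M=2\|A\|$ and $\kappa=s=1$. Hence
$$q(Ax_n)\le8\lambda\rho\|A\|\,n^{-1/p}.\tag{3.5}$$

**Corollary 3.1.** *Let $E_2=(\mathbb R^d,\|\cdot\|)$, and let $A$ be the identity. Let $C$ be closed and convex, have diameter at most $2$ in $E_2$, and satisfy $|x|\le\rho$ for $x\in C$. Suppose that a vector $\zeta$ as in Lemma 2.6, formed with the standard basis, satisfies $\mathbb E\|\zeta\|\le1$. If $r_b(C)\le\varepsilon/36$, then*
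$$R(\varepsilon)\le b\,\big\lceil c(L\rho/\varepsilon^2)^{2/3}\big\rceil.$$

*Proof.* Give $E_1$ the Euclidean norm and take $\eta=\varepsilon/18$. By Lemma 2.6, condition (3.1) holds with $M=2\pi L/\eta$, $\kappa=2$ and $s=1$. The right side of (3.2) is at most $2\varepsilon/9+cL\rho\,\varepsilon^{-1}n^{-3/2}$. Choose $n$ to make this at most $\varepsilon/3$, and apply Markov's inequality. □

The first separation concerns the standard setting of convex optimization, in which one norm defines both the domain and the Lipschitz condition.

**Theorem 3.2.** *For every $\beta<1/2$, there are $\varepsilon_0>0$ and normed spaces $X$ of arbitrarily large dimension $d$ such that, for $E_2=X$, $C=B_X$ and $A$ the identity,*
$$D(\varepsilon_0)\ge d^\beta,\qquad R(\varepsilon)\le c_{\beta,\varepsilon}\,d^{1/3}\quad(0<\varepsilon<1).$$

*Proof.* Fix an integer $k\ge2$ with $k^2/(2(k+1)^2)>\beta$, and put $\theta=1/k$. For a large integer $B$, let $N=kB^{k+1}$ and $\mathcal T=\mathcal T(6,N)$.

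**Step 1.** *Construction of $X$.*

Apply Lemma 2.3 to the unit vectors of $\mathbb R^{\mathcal T}$ and the vectors $z_\sigma$, with $\tau=N^{-1/2-\theta}$ and $d=\lceil cN^{2+2\theta}\rceil$. Their images $a_v,x_\sigma\in\mathbb R^d$ satisfy
$$|a_v|\le\sqrt2,\qquad|x_\sigma|\le2\sqrt N,\qquad|\langle x_\sigma,a_v\rangle-z_\sigma(v)|\le2N^{-\theta}.\tag{3.6}$$
On $\mathbb R^{\mathcal T}\oplus\mathbb R^d$, define the norm
$$\nu(z,x)=\max\Big\{\max_v|\langle x,a_v\rangle-z(v)|,\ N^{-1}|(z,x)|\Big\}.$$
It satisfies $\nu\le2|\cdot|$, so Lemma 2.5 provides $\nu_\theta$. Take $Y$ and $y_\sigma$ from Lemma 2.4, with one index for each leaf. For real coefficients $\chi=(\chi_\sigma)$, put $z(\chi)=\sum\chi_\sigma z_\sigma$ and $y(\chi)=\sum\chi_\sigma y_\sigma$. By (2.2),
$$|z(\chi)(v)|=2|\langle y(\chi),y^*_{v^+}-y^*_{v^-}\rangle|\le4\|y(\chi)\|_Y.\tag{3.7}$$
Let $X$ be $\mathbb R^d$ with the norm
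$$\|x\|=N^{-1/2}|x|+\inf_\chi\big\{\|y(\chi)\|_Y+\nu_\theta(z(\chi),x)\big\}.\tag{3.8}$$
Taking $\chi=0$ shows that $N^{-1/2}|x|\le\|x\|\le3|x|$.

**Step 2.** *The deterministic lower bound.*

For every $\chi$, inequality (3.7) gives $|\langle x,a_v\rangle|\le4\|y(\chi)\|_Y+\nu(z(\chi),x)$. Hence $\|a_v\|_{X^*}\le4$.

By (3.6), $|(z_\sigma,x_\sigma)|\le3\sqrt N$ and $\nu(z_\sigma,x_\sigma)\le3N^{-\theta}$. Since $\theta\le1/2$,
$$\nu_\theta(z_\sigma,x_\sigma)\le(3N^{-\theta})^{1-\theta}(6\sqrt N)^\theta\le6.$$
Therefore $\|x_\sigma\|\le2+1+6=9$. Apply Lemmas 2.8(b) and 2.9 to $a_v/4$ and $x_\sigma/9$, with $\mu=1/36$ and $\delta=N^{-\theta}/18$. For $\varepsilon_0=3^{-k}/72$ and large $B$, we obtain
$$D(\varepsilon_0)\ge B^k\ge c_k\,d^{k^2/(2(k+1)^2)}\ge d^\beta.$$

**Step 3.** *The randomized upper bound.*

By (3.8), $X$ is a quotient of a subspace of the $\ell_1$-sum of a Euclidean space, the space $Y$, and the space normed by $\nu_\theta$. Hence $r_b(X)\le cb^{-\theta/2}$, independently of $B$.

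Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$. There are at most $6^{N+1}$ nodes, so
$$\mathbb E\nu(0,\gamma)\le c\sqrt N+\sqrt d/N\le c\sqrt N.$$
Taking $\chi=0$ and using Hölder's inequality, we find
$$\mathbb E\|\gamma\|\le\sqrt{d/N}+(c\sqrt N)^{1-\theta}(2\sqrt d)^\theta\le cN^{1/2+\theta}=:L.$$
Apply Corollary 3.1 with $\zeta=\gamma/L$, $\rho=\sqrt N$ and $b=\lceil(c/\varepsilon)^{2k}\rceil$. Since $L\rho\le c\sqrt d$, it gives
$$R(\varepsilon)\le c_k\,\varepsilon^{-2k-4/3}d^{1/3}.\qquad\square$$

**Remark 3.2.** The same gap holds for minimizing a convex $1$-Lipschitz function $f$ on $B_X$ when the minimum is unknown. The lower bound applies directly. For the upper bound, run the algorithm on
$$q_j(x)=\max\{0,\ f((1-\varepsilon)x)-f(0)+j\varepsilon\},\qquad0\le j\le1/\varepsilon.$$
Discard runs in which some $C_t$ is empty, multiply the outputs by $1-\varepsilon$, and keep the best one. Its error is at most $3\varepsilon$ with probability at least $2/3$. With probability tending to one as $d\to\infty$, all evaluations of $f$ take place in $B_X$. This follows from Gaussian concentration, since $\|\cdot\|\le3|\cdot|$.

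Thus deterministic mirror descent is polynomially suboptimal on these balls, whichever distance generating function it uses.

The next theorem limits the possible gain.

**Theorem 3.3.** *Let $E_1$ be reflexive, let $C$ be bounded, closed and convex, and let $0<\varepsilon<\Delta=\operatorname{diam}A(C)$. Then*
$$D(\varepsilon)\le10^5\Big(\frac\Delta\varepsilon\Big)^2\big(R(\varepsilon/16)+1\big)^3.$$

*Proof.* We may assume that $n=R(\varepsilon/16)+1$ is finite. Put
$$K=A(C),\qquad m=\lceil24000\,n^2\Delta^2/\varepsilon^2\rceil,\qquad N=3nm,\qquad\delta=\frac{\varepsilon}{12n}.$$
It suffices to derive a contradiction from $D(\varepsilon)>N$.

**Step 1.** *A long sequence of cuts is unavoidable.*

Call $S\subset K$ *$0$-deep* if it is nonempty. Call it *$(j+1)$-deep* if, for every $u\in K$, some $1$-Lipschitz affine function $\ell$ satisfies $\ell(u)>\varepsilon$ and makes $S\cap\{\ell\le0\}$ $j$-deep. Every such set is nonempty.

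Suppose that $S$ contains the zeros of $q$ in $K$ and is not $(j+1)$-deep. Make a call at a point $u$ witnessing this. Either $q(u)\le\varepsilon$, or the tangent to $q$ at $u$ cuts out a subset of $S$ that still contains those zeros and is not $j$-deep. So, if $K$ were not $N$-deep, $N$ calls would suffice. Hence $K$ is $N$-deep.

**Step 2.** *Construction of a random instance.*

Let $S$ be $(j+1)$-deep. Since $K$ is weakly compact, finitely many of the functions in the definition have maximum greater than $\varepsilon$ throughout $K$. By separation in finite dimensions, a convex combination of them is at least $\varepsilon$ on $K$. Choose one of them at random with these weights, and pass to the corresponding $j$-deep set.

Starting from $K$, this produces random functions $\ell_1,\dots,\ell_N$, with finitely many outcomes. Let $\bar\ell_t$ be the conditional mean of $\ell_t$ given its predecessors. Then $\psi_t=(\ell_t-\bar\ell_t)/2$ are $1$-Lipschitz affine martingale differences. Each possible $\ell_t$ vanishes somewhere on $K$, so
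$$|\psi_t(u)|\le\Delta+\operatorname{dist}(u,K).\tag{3.9}$$
Every point $z$ of the final nonempty set satisfies $\psi_t(z)\le-\varepsilon/2$ for all $t$.

For $1\le j\le3n$, define
$$f_j=\frac1m\sum_{t=(j-1)m+1}^{jm}\psi_t,\qquad F_j=\frac12\Big(f_j+\frac\varepsilon2-j\delta\Big).$$
Put $F_0=\operatorname{dist}(\cdot,K)$ and $q^{(j)}=\max(F_0,\dots,F_j)$. Calls return a subgradient of the first active piece, with a fixed Borel selection for $F_0$. Since $q=q^{(3n)}$ vanishes at $z$, this defines an instance. By (3.9), only $F_0$ is active where $\operatorname{dist}(u,K)>2\Delta$.

Let $\mathcal F_j$ be generated by $\ell_1,\dots,\ell_{jm}$. Suppose that $u$ is $\mathcal F_j$-measurable and $\operatorname{dist}(u,K)\le2\Delta$. For an integer $a\ge1$, Azuma's inequality bounds the conditional probability, given $\mathcal F_j$, of each of the events
$$f_{j+1+a}(u)-f_{j+1}(u)\ge a\delta,\qquad f_{j+1}(u)\le-a\delta\tag{3.10}$$
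by $\exp(-ma^2\delta^2/(36\Delta^2))\le100^{-a}$, whenever its indices are at most $3n$. Indeed, each involves at most $2m$ martingale differences bounded by $3\Delta/m$.

**Step 3.** *Each call reaches few new pieces.*

Fix a deterministic algorithm with calls $u_1,\dots,u_n$, and let $u_{n+1}\in K$ be the image of its output. Put $j_0=0$. Let $j_i$ be the larger of $j_{i-1}+1$ and the index of the first active piece at $u_i$, and put $a_i=j_i-j_{i-1}-1$. Stop this record as soon as $a_1+\dots+a_i>n$.

Fix a possible record $(a_i)$, which fixes the numbers $j_i$. Let $\hat u_i$ be the $i$th point produced when the algorithm is run on $q^{(j_{i-1})}$. This point is $\mathcal F_{j_{i-1}}$-measurable, and it equals $u_i$ if the record occurs. In that case, each $a_i\ge1$ forces
$$\operatorname{dist}(\hat u_i,K)\le2\Delta,\qquad f_{j_i}(\hat u_i)-f_{j_{i-1}+1}(\hat u_i)\ge a_i\delta.$$
This event belongs to $\mathcal F_{j_i}$. By (3.10) and successive conditioning, the intersection of these events has probability at most $100^{-\sum a_i}$.

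Pad stopped records with zeros to length $n$. Their total probability is at most
$$10^{-(n+1)}\sum_{a_1,\dots,a_n\ge0}10^{-\sum a_i}=\frac{9^{-n}}{10}.$$

**Step 4.** *The algorithm usually fails.*

If the record is not stopped, then $j_n+1\le3n$. In this case $q(u_{n+1})\le\varepsilon/16$ implies
$$f_{j_n+1}(\hat u_{n+1})\le-\varepsilon/8\le-n\delta.$$
Intersect this event with those of Step 3, apply (3.10) once more, and sum over the records. The resulting probability is at most
$$100^{-n}\sum_{a_1,\dots,a_n\ge0}100^{-\sum a_i}=99^{-n}.$$
So every deterministic algorithm with $n$ calls reaches accuracy $\varepsilon/16$ with probability at most $1/90+1/99$ on our random instance. By averaging, the same holds for randomized algorithms. This contradicts $n>R(\varepsilon/16)$. □

**Theorem 3.4.** *The exponent $3$ in Theorem 3.3 cannot be lowered. More precisely:*

(i) *Let $\mathcal T_n=\mathcal T(6^n,n)$, let $A:\ell_2(\mathcal T_n)\to\ell_\infty(\mathcal T_n)$ be the identity, and let $C=\operatorname{conv}\{z_\sigma\}$. Then $\Delta=1$. For each fixed $0<\varepsilon<1/48$, as $n\to\infty$,*
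$$D(\varepsilon)\asymp n,\qquad R(\varepsilon)\asymp n^{1/3}.$$

(ii) *Let $p>4$, let $I$ be the disjoint union of the trees $\mathcal T_n$, and let $A:\ell_p(I)\to c_0(I)$ be the inclusion. Let $C$ be the closed convex hull of the vectors $(n+1)^{-1/p}z_\sigma$, where $n\ge1$ and $\sigma$ is a leaf of $\mathcal T_n$. Then, as $\varepsilon\to0$,*
$$D(\varepsilon)\asymp\varepsilon^{-p},\qquad R(\varepsilon)=O(\varepsilon^{-p/3-2}).$$

*Proof.* (i) Lemmas 2.8(a) and 2.9, with the coordinate functionals, give $D(\varepsilon)\ge n$ for all $\varepsilon<1/3$. Since $\rho=\sqrt{n+1}$, estimate (3.5) gives $D(\varepsilon)\le cn\varepsilon^{-2}$.

Use the compactly supported density of Lemma 2.6, with $L=1$. Lemma 2.7 and Corollary 3.1 give $R(\varepsilon)\le cn^{1/3}\varepsilon^{-10/3}$. Finally, Theorem 3.3 at accuracy $16\varepsilon<1/3$ gives $R(\varepsilon)+1\ge c_\varepsilon n^{1/3}$.

(ii) Lemmas 2.8(a) and 2.9 give $D(\varepsilon)\ge n$ whenever $3\varepsilon<(n+1)^{-1/p}$. The matching upper bound is (3.5), with $\rho=1$.

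For the randomized bound, fix $0<\eta<1$. Let $I_0$ be the finite union of the trees with $(n+1)^{-1/p}>\eta/2$. Let $\zeta$ have independent coordinates with density $\cos^2(\pi t/2)$ on $I_0$, and let it vanish elsewhere. We claim that, for $h\ne0$ supported on $I_0$,
$$\omega_u(h)\le c_pa,\qquad\text{where }a=\|h\|_p^{p/(p-2)}\eta^{-2/(p-2)}.\tag{3.11}$$

Let $h^{(0)}$ consist of the coordinates of $h$ of modulus at most $a$. For $j\ge1$, let $h^{(j)}$ consist of those of modulus in $(2^{j-1}a,2^ja]$. Put $r=2^{-(p-4)/4}<1$. For $j\ge1$,
$$|h^{(j)}|^2\le\|h\|_p^p(2^{j-1}a)^{2-p}=\eta^22^{-(j-1)(p-2)},$$
so that $\|h^{(j)}\|_\infty|h^{(j)}|\le2a\eta\,r^{2(j-1)}$. With $\chi_j=(1-r)r^j$, convexity and Lemma 2.6 yield
$$\omega_u(h)\le\sum_{j\ge0}\chi_j\,\omega_u(h^{(j)}/\chi_j)\le2a+2\pi a\sum_{j\ge1}\frac{r^{2(j-1)}}{\chi_j}.$$
This proves (3.11).

Outside $I_0$, every element of $C-C$ has coordinates of modulus at most $\eta/2$. Since $\omega_u$ is $2$-Lipschitz, (3.1) holds with $\kappa=s=p/(p-2)$ and $M=c_p\eta^{-2/(p-2)}$. Theorem 3.1 and Lemma 2.7 now give
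$$\mathbb E\,q(Ax_t)\le2\eta+16b^{-1/2}+c_p(\eta^2t^3)^{-1/(p-2)}.$$
Take $\eta=\varepsilon/18$, $b=\lceil(144/\varepsilon)^2\rceil$ and $t=\lceil c_p\varepsilon^{-p/3}\rceil$. The mean residual is then at most $\varepsilon/3$ after $bt$ calls, and Markov's inequality finishes the proof. □

**Remark 3.3.** If $E_2$ is smooth, strictly convex and reflexive, a call to $q=\operatorname{dist}(\cdot,Q)$ can be answered by one metric projection onto $Q$. So Theorem 3.1 also applies to the data used in [4]. Our lower bounds, and Theorem 3.3, concern the full class of Definition 2.2 and are not claimed for distance functions alone. All estimates count calls and ignore the cost of projecting onto $C_t$.

**Remark 3.4.** We do not know whether a cubic gain is possible in the setting of Theorem 3.2, or whether the factor $(\Delta/\varepsilon)^2$ in Theorem 3.3 can be replaced by a logarithmic one.
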